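# HIGHER ORDER SYMMETRIC DUALITY FOR MULTIOBJECTIVE FRACTIONAL PROGRAMS OVER CONES WITHOUT LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article sharpens the strong duality theorem of Kaur and Sharma for a higher order pair of nondifferentiable multiobjective fractional symmetric programs. Their theorem requires $k$ gradient vectors in $\mathbb R^{n_2}$ to be linearly independent. We keep nonsingular Hessians, positive approximated denominators and a weakened form of their condition on the auxiliary vectors $p_i$. For approximation functions accurate to second order, independence can then be replaced by the inequality $k\le n_2$, provided that the weighted sum of the gradients is nonzero or the primal variable $y$ lies in the cone required by the dual. The bound on $k$ is sharp. For exact approximation functions and global weakly efficient solutions, neither this proviso nor the condition on the $p_i$ is needed, and the dual solution lies at the shifted point $y+p_i$. A version for properly efficient solutions and converse duality results are also given.

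**Keywords:** Higher Order Symmetric Duality, Strong Duality, Fractional Programs, Nondifferentiable Programs, Cone Constraints.

**MSC:** 90C29, 90C30, 90C32, 90C46.

## 1. INTRODUCTION

Two mathematical programs form a symmetric pair when each is the dual of the other. Such pairs were found by Dorn [8] for quadratic programs and by Dantzig et al. [6] for nonlinear programs. Bazaraa and Goode [2] admitted cone constraints, and Mond and Schechter [17] admitted support functions. Multiobjective pairs were studied by Weir and Mond [21], and their fractional versions by Weir [20].

Second and higher order duals go back to Mangasarian [15] and Mond [16]. Bector and Chandra [3] gave a second order symmetric pair. Chen [4] treated higher order multiobjective pairs, and Suneja and Louhan [19] treated them over cones. Dubey and Gupta [9] considered the nondifferentiable fractional case, to which Kaur and Sharma [12] added an ordering cone. Variational versions appear in [13, 14].

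The hypotheses of strong duality have received separate attention. Corrections were made in [1, 11], and Debnath et al. [7] removed one hypothesis from a higher order theorem. Two features remain in the multiobjective theorems of this type known to us: a family of gradients, one for each objective, is assumed linearly independent, and the auxiliary vectors $p_i$ are forced to vanish. The first is a serious restriction. In [12] it excludes every solution whose variable $y$ is interior to the constraint cone $A_2$. In particular it excludes all problems with $A_2=\mathbb R^{n_2}$.

In this paper we study the pair of [12] at solutions with nonsingular Hessians and positive approximated denominators. Independence implies that $k\le n_2$ and that the weighted sum of the gradients is nonzero. Under a weakened form of the condition of [12] on the $p_i$, Theorem 12 shows that these two consequences suffice when the approximations are accurate to second order. The second consequence may be replaced by $y\in A_2$. The proof goes beyond the Fritz John conditions and uses a second order perturbation which transfers value between the objectives. The same theorem covers any $k$ at properly efficient solutions with $y\in A_2$, after a change of weights and under a condition on the ordering cone which the orthant satisfies. For exact approximations, $k\le n_2$ and global weakly efficient solutions, Theorem 13 also removes the conditions on the $p_i$ and on $y$. We further identify the condition on the ordering cone which weak duality needs. Lastly, we prove converse duality and give examples on the sharpness of the hypotheses.

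## 2. PRELIMINARIES AND DEFINITIONS

For a cone $A$, let $A^*=\{a: a^Tx\ge0\ \ \forall x\in A\}$. As in [12], the ordering cone $K\subseteq\mathbb R^k$ is closed, convex and pointed, and it contains $\mathbb R^k_+$. Hence every $\lambda\in\operatorname{int}K^*$ has positive components. We write $a\circ b$ and $a/b$ for componentwise products and quotients, $e$ for the vector of ones, and $e_j$ for the unit coordinate vectors.

**Definition 1.** *A feasible point of a $K$-minimization problem, with value $\bar l$, is efficient if no feasible value $l$ satisfies $\bar l-l\in K\setminus\{0\}$. It is weakly efficient if none satisfies $\bar l-l\in\operatorname{int}K$. It is properly efficient (Henig [10]) if it is weakly efficient with respect to a closed convex cone $K'\ne\mathbb R^k$ with $K\setminus\{0\}\subseteq\operatorname{int}K'$.*

The word *locally* restricts the comparison to nearby feasible points. For maximization the differences are reversed.

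**Definition 2.** *[12] Let $X\subseteq\mathbb R^n$ be open, let $\Phi:X\times X\times\mathbb R^{n+1}\to\mathbb R$ be convex in its last argument, and let $\rho\in\mathbb R^k$. A function $\varphi:X\to\mathbb R^k$ is higher order $K$-$(\Phi,\rho)$ convex at $u$, with respect to $H=(H_1,\dots,H_k)$ and $q$, if for every $x\in X$ the vector with components*
$$\varphi_i(x)-\varphi_i(u)-H_i(q_i)+q_i^T\nabla H_i(q_i)-\Phi\big(x,u;(\nabla\varphi_i(u)+\nabla H_i(q_i),\rho_i)\big)$$
*belongs to $K$.*

**Definition 3.** *The support function of a nonempty compact convex set $C$ is $S(x|C)=\max\{x^Tz:z\in C\}$. The normal cone of a convex set $D$ at $z\in D$ is $N_D(z)=\{y:y^T(z'-z)\le0\ \ \forall z'\in D\}$.*

For $z\in C$, the relations $z\in\partial S(x|C)$, $x\in N_C(z)$ and $x^Tz=S(x|C)$ are equivalent. We shall use the following multiplier rule.

**Lemma 4.** *[5, Theorem 6.1.1] Suppose that $\bar\xi$ locally minimizes a function over a closed convex set $X\subseteq\mathbb R^n$, subject to finitely many constraints of the forms "$=0$" and "$\le0$". Suppose that all these functions are Lipschitz near $\bar\xi$. Then there are multipliers, not all zero and nonnegative for the objective and the inequalities, whose Lagrangian $\mathcal L$ satisfies $0\in\partial\mathcal L(\bar\xi)+N_X(\bar\xi)$. Here $\partial$ denotes Clarke's generalized gradient.*

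## 3. HIGHER ORDER SYMMETRIC PROGRAMS

For $j=1,2$, let $A_j$ be a closed convex cone contained in an open set $S_j\subseteq\mathbb R^{n_j}$. The primal objectives in [12] are the ratios
$$l_i=\frac{f_i(x,y)+S(x|B_i)-y^Tz_i+F_i(x,y,p_i)-p_i^T\nabla_pF_i(x,y,p_i)}{g_i(x,y)-S(x|E_i)+y^Tr_i+G_i(x,y,p_i)-p_i^T\nabla_pG_i(x,y,p_i)},\qquad i=1,\dots,k.$$
As there, all theorems refer to the parametric programs obtained by clearing denominators. Put
$$\varphi_i^l=f_i-l_ig_i,\qquad H_i^l=F_i-l_iG_i,\qquad \bar H_i^m=\bar F_i-m_i\bar G_i,$$
$$c_i=\nabla_y\varphi_i^l(x,y)+\nabla_pH_i^l(x,y,p_i)-z_i-l_ir_i,$$
$$a_i=\nabla_x\varphi_i^m(u,v)+\nabla_q\bar H_i^m(u,v,q_i)+w_i+m_it_i .$$

**Primal (EMNSP)** $\quad K$-Min $l$, subject to, for $i=1,\dots,k$,
$$\varphi_i^l(x,y)+H_i^l-p_i^T\nabla_pH_i^l+S(x|B_i)+l_iS(x|E_i)-y^T(z_i+l_ir_i)=0,\tag{1}$$
$$-\sum_j\lambda_jc_j\in A_2^*,\qquad y^T\sum_j\lambda_jc_j\ge0,\tag{2}$$
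$$\lambda\in\operatorname{int}K^*,\quad\lambda^Te=1,\quad x\in A_1,\quad z_i\in D_i,\quad r_i\in C_i.\tag{3}$$

**Dual (EMNSD)** $\quad K$-Max $m$, subject to, for $i=1,\dots,k$,
$$\varphi_i^m(u,v)+\bar H_i^m-q_i^T\nabla_q\bar H_i^m-S(v|D_i)-m_iS(v|C_i)+u^T(w_i+m_it_i)=0,\tag{4}$$
$$\sum_j\lambda_ja_j\in A_1^*,\qquad u^T\sum_j\lambda_ja_j\le0,\tag{5}$$
$$\lambda\in\operatorname{int}K^*,\quad\lambda^Te=1,\quad v\in A_2,\quad w_i\in B_i,\quad t_i\in E_i.\tag{6}$$

The following assumptions are in force throughout.

(1.) The functions $f_i,g_i$ on $S_1\times S_2$, the functions $F_i,G_i$ on $S_1\times S_2\times\mathbb R^{n_2}$, and the functions $\bar F_i,\bar G_i$ on $S_1\times S_2\times\mathbb R^{n_1}$ are twice continuously differentiable.

(2.) The approximation functions $F_i,G_i,\bar F_i,\bar G_i$ and their gradients vanish whenever the last argument is zero.

(3.) The sets $B_i,E_i\subseteq\mathbb R^{n_1}$ and $D_i,C_i\subseteq\mathbb R^{n_2}$ are nonempty, compact and convex. The set $C_i$ is called $F_i$ in [12].

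(4.) Unless $E_i=\{0\}$ and $C_i=\{0\}$, we have $l_i\ge0$ and $m_i\ge0$ at the feasible points named in the theorems.

**Definition 5.** *The primal approximations are accurate to second order if*
$$\nabla_{pp}F_i(x,y,0)=\nabla_{yy}f_i(x,y),\qquad\nabla_{pp}G_i(x,y,0)=\nabla_{yy}g_i(x,y)$$
*for all $x,y,i$. They are exact if $S_2=\mathbb R^{n_2}$,*
$$F_i(x,y,p)=f_i(x,y+p)-f_i(x,y)-p^T\nabla_yf_i(x,y),$$
*and $G_i$ is related to $g_i$ in the same way.*

**Special Cases.**

1. The sums of the Taylor terms of orders $2,\dots,N$ in $y$ are accurate to second order for every $N\ge2$. They are exact if $S_2=\mathbb R^{n_2}$ and $f_i,g_i$ are polynomials in $y$ of degree at most $N$.
2. The choice $N=2$ gives the second order pair. Suppose that $-f_i(x,\cdot)$ and $g_i(x,\cdot)$ are second order convex on $\mathbb R^{n_2}$ in the sense of Mond [16]. Each then lies above all its second order Taylor polynomials, so its third derivative vanishes (compare [22]). The approximations are therefore exact.

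At a primal point define
$$\Delta_i=\nabla_{yy}\varphi_i^l(x,y)\,p_i+\nabla_yH_i^l(x,y,p_i)-\nabla_pH_i^l(x,y,p_i),\tag{7}$$
$$d_i=g_i(x,y)+p_i^T\nabla_yg_i(x,y)+G_i(x,y,p_i)-S(x|E_i)+(y+p_i)^Tr_i.\tag{8}$$
The number $d_i$ is the approximated denominator at $y+p_i$. When $p_i=0$ it is the denominator of $l_i$.

For a feasible point $\bar\omega=(\bar x,\bar y,\bar l,\bar z,\bar r,\bar\lambda,\bar p)$, let $\bar c_i,\bar\Delta_i,\bar d_i$ be the corresponding values, and put $\bar c=\sum_i\bar\lambda_i\bar c_i$.

**Definition 6.** *The point $\bar\omega$ is regular if, for every $i$, the matrix $\nabla_{pp}H_i^{\bar l}(\bar x,\bar y,\bar p_i)$ is nonsingular and $\bar d_i>0$.*

## 4. DUALITY RESULTS

We begin with weak duality. The argument is that of [12, Theorem 10], with the condition on the ordering cone put in its exact form.

**Theorem 7 (Weak Duality Theorem).** *Let $(x,y,l,z,r,\lambda,p)$ be feasible for (EMNSP) and $(u,v,m,w,t,\lambda,q)$ be feasible for (EMNSD). Put $\gamma_i=g_i(x,v)+v^Tr_i-x^Tt_i$. Assume that:*

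*(i) $\big(\varphi_i^m(\cdot,v)+(\cdot)^T(w_i+m_it_i)\big)_i$ is higher order $K$-$(\Phi^1,\rho^1)$ convex at $u$ with respect to $\bar H^m(u,v,\cdot)$ and $q$;*

*(ii) $\big(-\varphi_i^l(x,\cdot)+(\cdot)^T(z_i+l_ir_i)\big)_i$ is higher order $K$-$(\Phi^2,\rho^2)$ convex at $y$ with respect to $-H^l(x,y,\cdot)$ and $p$;*

*(iii) $\rho^1,\rho^2\in\mathbb R^k_+$, and $\Phi^1(x,u;(a,\rho))+a^Tu\ge0$ and $\Phi^2(v,y;(b,\rho))+b^Ty\ge0$ for all $a\in A_1^*$, $b\in A_2^*$, $\rho\ge0$;*

*(iv) $\lambda\circ\gamma\in\operatorname{int}K^*$.*

*Then $m-l\notin K\setminus\{0\}$.*

*Proof.* Take the inner product of $\lambda$ with the vector supplied by (i). By convexity of $\Phi^1$, (iii) and (5), the weighted sum of the $\Phi^1$ terms is at least $-u^T\sum\lambda_ia_i\ge0$. Using (4), we get
$$\sum_i\lambda_i\big[\varphi_i^m(x,v)+x^T(w_i+m_it_i)-S(v|D_i)-m_iS(v|C_i)\big]\ge0 .$$
In the same way, (ii), (iii), (1) and (2) give
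$$\sum_i\lambda_i\big[-\varphi_i^l(x,v)+v^T(z_i+l_ir_i)-S(x|B_i)-l_iS(x|E_i)\big]\ge0 .$$
Add these inequalities, and bound the four support functions below by $v^Tz_i$, $v^Tr_i$, $x^Tw_i$ and $x^Tt_i$. This gives $(\lambda\circ\gamma)^T(l-m)\ge0$, and (iv) completes the proof. □

**Proposition 8.** *Let $\lambda\in\operatorname{int}K^*$, $\lambda^Te=1$ and $\gamma\in\operatorname{int}\mathbb R^k_+$ violate (iv). Then there are affine data and feasible points, with these $\lambda$ and $\gamma$, which satisfy (i)–(iii) and have $m-l\in K\setminus\{0\}$.*

*Proof.* Choose $\kappa\in K\setminus\{0\}$ with $(\lambda\circ\gamma)^T\kappa\le0$, and choose $m_i>2|\kappa_i|$. Let $S_1=(-\frac12,\infty)$, $A_1=\mathbb R_+$ and $A_2=\mathbb R$. Let all approximation functions be zero and all compact sets be $\{0\}$. Put
$$g_i=\gamma_i(1+x)/2,\qquad f_i=m_ig_i-\gamma_i\kappa_ix .$$
Then $u=0$ is dual feasible with value $m$, and $x=1$ is primal feasible with value $m-\kappa$. Conditions (i)–(iii) hold with $\Phi^j(x,u;(a,\rho))=(x-u)a$. □

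For $K=\mathbb R^k_+$, condition (iv) says that all $\gamma_i$ are positive. For every larger $K$, some positive $\gamma$ violates it. Hence the clause "for some $\omega$" in hypothesis (iv) of [12, Theorem 10] cannot be read literally.

To prepare for strong duality, fix a regular feasible point $\bar\omega$. By the implicit function theorem, the equation defining $c_i$ determines $p_i$ locally as a $C^1$ function of $(x,y,l_i,z_i,r_i,c_i)$. **From now on we use $c_i$ as an independent variable in place of $p_i$.** Constraint (1) becomes $h_i=0$, where
$$\begin{aligned}h_i&=\psi_i+S(x|B_i)+l_iS(x|E_i),\\ \psi_i&=\varphi_i^l(x,y)+p_i^T\nabla_y\varphi_i^l(x,y)+H_i^l(x,y,p_i)-(y+p_i)^T(z_i+l_ir_i)-p_i^Tc_i .\end{aligned}\tag{9}$$
The partial gradient of the last expression with respect to $p_i$ is zero. Hence $\psi_i$ is $C^1$ and may be differentiated with $p_i$ held fixed:
$$\begin{gathered}\nabla_{c_i}h_i=-p_i,\qquad\nabla_yh_i=c_i+\Delta_i,\qquad\partial h_i/\partial l_i=-d_i,\\ \nabla_{z_i}h_i=-(y+p_i),\qquad\nabla_{r_i}h_i=-l_i(y+p_i).\end{gathered}\tag{10}$$
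If $p_i=0$, then $\Delta_i=0$ and $\nabla_x\psi_i=\nabla_x\varphi_i^l(x,y)$.

**Lemma 9.** *Let $\bar\omega$ be regular and locally weakly efficient. Then no point $(x,y,z,r,c_1,\dots,c_k)$ sufficiently close to that of $\bar\omega$ satisfies (2) and (3) with $\lambda=\bar\lambda$ and has $h_i<0$ for all $i$ at $l=\bar l$.*

*Proof.* Near $\bar\omega$ we have $\partial h_i/\partial l_i\le-\bar d_i/2$. At a point as described, lowering $l_i$ by a positive amount at most $2|h_i|/\bar d_i$ therefore makes $h_i$ zero. This produces a feasible point near $\bar\omega$ with $\bar l-l\in\operatorname{int}\mathbb R^k_+\subseteq\operatorname{int}K$, a contradiction. □

**Lemma 10.** *Let $\bar\omega$ be regular, let $\bar p_i=0$, and let the approximations be accurate to second order. Keep $x,l,z,r$ at their values in $\bar\omega$. Then there is $M>0$ such that, as $(\xi,s)\to0$,*
$$h_i(\bar y+\xi,\bar c_i+s)\le\xi^T(\bar c_i+s)+M\|s\|^2+o(\|\xi\|^2).$$

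*Proof.* The gradient $\nabla_{c_i}h_i=-p_i$ is locally Lipschitz and vanishes at $\bar\omega$. So $h_i(\bar y,\bar c_i+s)=O(\|s\|^2)$.

By assumption (2.) and second order accuracy, expression (7) and its derivative in $p_i$ vanish at $p_i=0$. Hence $\Delta_i=o(\|p_i\|)=o(\|\xi\|+\|s\|)$. Integrating $\nabla_yh_i=c_i+\Delta_i$ from $\bar y$ to $\bar y+\xi$ gives
$$h_i(\bar y+\xi,\bar c_i+s)=\xi^T(\bar c_i+s)+O(\|s\|^2)+o(\|\xi\|^2+\|\xi\|\|s\|).$$
Now use $2\|\xi\|\|s\|\le\|\xi\|^2+\|s\|^2$. □

When $\bar c=0$ and $\bar y\in A_2$, the usual Fritz John conditions for (EMNSP) hold trivially, with zero multipliers on the objectives. The next lemma avoids this by passing to a subproblem.

**Lemma 11.** *Let $\bar\omega$ be regular and locally weakly efficient with respect to a closed convex cone $K'$ with $K\subseteq K'\ne\mathbb R^k$. Then there are $\beta\in\mathbb R^k_+\setminus\{0\}$, $\zeta\in\mathbb R^{n_2}$, $\delta\ge0$, $\bar w_i\in\partial S(\bar x|B_i)$ and $\bar t_i\in\partial S(\bar x|E_i)$ such that, for all $i$,*
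$$\bar d\circ\beta\in(K')^*,\tag{11}$$
$$\beta_i\bar p_i=\bar\lambda_i\zeta,\qquad\zeta^T\bar c_i=0,\tag{12}$$
$$\sum_j\beta_j(\bar c_j+\bar\Delta_j)=\delta\bar c,\tag{13}$$
$$\beta_i(\bar y+\bar p_i)\in N_{D_i}(\bar z_i),\qquad\beta_i\bar l_i(\bar y+\bar p_i)\in N_{C_i}(\bar r_i),\tag{14}$$
$$a:=\sum_j\beta_j(\nabla_x\psi_j+\bar w_j+\bar l_j\bar t_j)\in A_1^*,\qquad\bar x^Ta=0,\tag{15}$$
$$\zeta+\delta\bar y\in A_2\quad\text{if }\bar c\ne0.\tag{16}$$

*Proof.* Put $\chi(l)=\max\{\alpha^T(l-\bar l):\alpha\in(K')^*,\ \alpha^Te=1\}$. We have $\chi(l)<0$ exactly when $\bar l-l\in\operatorname{int}K'$. So $\bar\omega$ locally minimizes $\chi$ on the feasible set. Since (2) is positively homogeneous in $\lambda$, we may omit the constraint $\lambda^Te=1$.

Write (2) as
$$\sum_i\lambda_ic_i+s=0,\qquad s\in A_2^*,\qquad y^Ts\le0 .$$
If $\bar c=0$, fix $s=0$, discard the inequality and put $\delta=0$. Apply Lemma 4 with
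$$\mathcal L=\mu_0\chi(l)+\sum_i\beta_ih_i+\zeta^T\Big(\sum_i\lambda_ic_i+s\Big)+\delta y^Ts ,$$
using (10) and the sum and product rules [5, Section 2.3].

The $l$ component gives $\bar d\circ\beta=\mu_0\alpha$ with $\alpha\in(K')^*\subseteq\mathbb R^k_+$ and $\alpha^Te=1$. This proves (11) and $\beta\ge0$. The $c_i$ and $\lambda_i$ components give (12), and the $y$ component gives (13). The $z_i$ and $r_i$ components give (14), the $x$ component gives (15), and the $s$ component gives (16).

If $\beta=0$, then $\mu_0=0$, and $\zeta=0$ by (12). Also $\delta\bar c=0$ by (13), so $\delta=0$. All multipliers would vanish, which Lemma 4 excludes. □

**Theorem 12 (Strong Duality Theorem).** *Let $\bar\omega$ be a regular, locally weakly efficient solution of (EMNSP) such that*

*(P) some $\bar p_i$ is zero, or some $\bar p_i^T\bar c_j$ is nonzero, or the numbers $\bar p_i^T\bar\Delta_i$ are all positive or all negative.*

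*Assume any one of the following:*

*(a) every $\beta\in\mathbb R^k_+$ with $\sum\beta_i\bar c_i\in\mathbb R_+\bar c$ is a multiple of $\bar\lambda$;*

*(b) $k\le n_2$, and the primal approximations are accurate to second order;*

*(c) $\bar\omega$ is locally properly efficient, and $\kappa/\bar d\in K$ for all $\kappa\in K$.*

*Then $\bar p=0$, and there are $\lambda^*,\bar w,\bar t$ with the following properties.*

1. *The point $\omega^*$ obtained from $\bar\omega$ by replacing $\bar\lambda$ with $\lambda^*$ is feasible for (EMNSP).*
2. *The point $(\bar x,\bar y,\bar l,\bar w,\bar t,\lambda^*,\bar q=0)$, whose value is $\bar l$, is feasible for (EMNSD) if and only if $\bar y\in A_2$.*
3. *In cases (a) and (b), $\lambda^*=\bar\lambda$, and $\bar y\in A_2$ holds automatically when $\bar c\ne0$.*

*Suppose further that $\bar y\in A_2$, and that the hypotheses of Theorem 7 hold for $\omega^*$ and every dual feasible point with weight $\lambda^*$. Then the point in 2 is efficient for (EMNSD) with $\lambda=\lambda^*$ fixed.*

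*Proof.* Apply Lemma 11, with $K'=K$ in cases (a) and (b), and with the cone of Definition 1 in case (c).

**Step 1: $\zeta=0$.** Suppose that $\zeta\ne0$. By (12), every $\beta_i$ is nonzero, $\bar p_i=\bar\lambda_i\zeta/\beta_i\ne0$, and $\bar p_i^T\bar c_j=0$ for all $i,j$. Multiplying (13) by $\zeta$ gives
$$\sum_i(\beta_i^2/\bar\lambda_i)\,\bar p_i^T\bar\Delta_i=0 .$$
All three alternatives in (P) then fail. So $\zeta=0$. It follows that $\beta_i\bar p_i=0$ and hence $\beta_i\bar\Delta_i=0$. We obtain
$$\beta_i\bar p_i=0\quad(i=1,\dots,k),\qquad\sum_i\beta_i\bar c_i=\delta\bar c.\tag{17}$$

**Step 2: cases (a) and (c).** In case (a), $\beta=\nu\bar\lambda$ with $\nu>0$. If $\bar c\neq0$, then $\delta=\nu$, and (16) gives $\bar y\in A_2$.

In case (c), every $\kappa\in K\setminus\{0\}$ has $\kappa/\bar d\in\operatorname{int}K'$. By (11), $\beta^T\kappa=(\bar d\circ\beta)^T(\kappa/\bar d)>0$.

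In both cases $\beta\in\operatorname{int}K^*$. Put $\lambda^*=\beta/\beta^Te$. By (17), $\bar p=0$ and $\omega^*$ is feasible. By (14),
$$\bar y^T\bar z_i=S(\bar y|D_i),\qquad\bar l_i\,\bar y^T\bar r_i=\bar l_iS(\bar y|C_i).\tag{18}$$
These equalities and the choice of $\bar w_i,\bar t_i$ turn (1) into (4). Condition (15) gives (5).

**Step 3: in case (b), $\bar p=0$.** Let $I=\{i:\bar p_i=0\}$, and suppose that its complement $J$ is nonempty. By (17), $\beta$ is supported on $I$. So $I\neq\emptyset$, and (17) is a nontrivial linear relation among $\bar c$ and the $\bar c_i$, $i\in I$. The space $W$ orthogonal to these vectors therefore satisfies
$$\dim W\ge n_2-|I|\ge|J| .$$

Take one constant $M$ in Lemma 10 for all $i\in I$. Put $\theta=1/(2M)$, $\lambda_I=\sum_{i\in I}\bar\lambda_i$ and $\lambda_J=1-\lambda_I$. There is a unit vector $\eta\in W$ with
$$\eta^T\big(\bar c_j+\bar\Delta_j-\theta(\lambda_I/\lambda_J)\bar p_j\big)\le0\qquad(j\in J).$$
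Indeed, we may impose equality for all but one $j$ and then choose the sign of $\eta$.

For $\varepsilon>0$ put
$$s_i=-\theta\eta-\frac{\varepsilon}{\lambda_I}\sum_{j\in J}\bar\lambda_j\bar p_j\quad(i\in I),\qquad s_j=\theta\frac{\lambda_I}{\lambda_J}\eta+\varepsilon\bar p_j\quad(j\in J).$$
Then $\sum_{i=1}^k\bar\lambda_is_i=0$. Hence $y=\bar y+\sigma\eta$ and $c_i=\bar c_i+\sigma s_i$ satisfy (2) with $\lambda=\bar\lambda$. As $\sigma\downarrow0$, formula (10) and Lemma 10 give
$$h_j\le-\sigma\varepsilon\|\bar p_j\|^2+o(\sigma)\quad(j\in J),$$
$$h_i\le\sigma^2\big(\eta^Ts_i+M\|s_i\|^2\big)+o(\sigma^2)\quad(i\in I).$$
At $\varepsilon=0$ the last bracket equals $-\theta/2$, so it is negative for a small fixed $\varepsilon>0$. Then $h_1,\dots,h_k$ are all negative for small $\sigma$, contrary to Lemma 9. Thus $\bar p=0$.

**Step 4: in case (b), the weight $\bar\lambda$ serves.** If the $\bar c_i$ span $\mathbb R^{n_2}$, they are linearly independent because $k\le n_2$, and (a) applies. Otherwise choose a unit vector $\eta$ orthogonal to all of them. Define the convex functions
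$$\Lambda_i(x)=x^T\nabla_x\varphi_i^{\bar l}(\bar x,\bar y)+S(x|B_i)+\bar l_iS(x|E_i).$$

CLAIM: Let $x'\in A_1$, $z_i'\in D_i$, $r_i'\in C_i$ and $s\in-A_2^*$, with $s=0$ if $\bar c=0$. Then
$$\sum_i\bar\lambda_i\big[\Lambda_i(x')-\Lambda_i(\bar x)-\bar y^T(z_i'-\bar z_i)-\bar l_i\bar y^T(r_i'-\bar r_i)\big]-\bar y^Ts\ge0.\tag{19}$$

Put $\mu_1=-\bar y^Ts/\|\bar c\|^2$ if $\bar c\ne0$, and $\mu_1=0$ otherwise. Let $\pi_i$ be the $i$th bracket in (19) plus $\mu_1\bar c^T\bar c_i$. The left side of (19) is then $\bar\lambda^T\pi$. Suppose that it is negative.

Put $b_i=\pi_i-\bar\lambda^T\pi$, so that $\bar\lambda^Tb=0$. Take one constant $M$ in Lemma 10 for all $i$, and fix $\theta>0$ so small that $\bar\lambda^T\pi+M\theta b_i^2<0$ for all $i$. For small $\sigma>0$ put $\tau=\theta\sigma^2$ and
$$x=\bar x+\tau(x'-\bar x),\qquad z_i=\bar z_i+\tau(z_i'-\bar z_i),\qquad r_i=\bar r_i+\tau(r_i'-\bar r_i),$$
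$$y=\bar y+\sigma\eta+\mu\bar c,\qquad c_i=\bar c_i-\theta\sigma b_i\eta+\tau s .$$
Here $\mu=0$ if $\bar c=0$, and otherwise
$$\mu=-\frac{\tau(\bar y+\sigma\eta)^Ts}{\|\bar c\|^2+\tau\bar c^Ts}=\tau\mu_1+o(\tau).$$
We have $\sum\bar\lambda_ic_i=\bar c+\tau s\in-A_2^*$ and $y^T(\bar c+\tau s)=\bar y^T\bar c\ge0$. So (2) and (3) hold with $\lambda=\bar\lambda$.

We estimate $h_i$ at $l=\bar l$ in two stages. First make only the displacements of order $\sigma$, namely $\sigma\eta$ in $y$ and $-\theta\sigma b_i\eta$ in $c_i$. By Lemma 10, $h_i$ is then at most
$$\tau(-b_i+M\theta b_i^2)+o(\tau).$$
The remaining displacements are $O(\tau)$. By (10), continuity of $\nabla\psi_i$ and convexity of the support functions, they add at most $\tau\pi_i+o(\tau)$. Altogether,
$$h_i\le\tau\big(\bar\lambda^T\pi+M\theta b_i^2\big)+o(\tau)<0$$
for all $i$ and small $\sigma$. This contradicts Lemma 9, and the claim is proved.

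Now vary one argument of (19) at a time. Varying $z_i'$ and $r_i'$ gives (18). Varying $x'$ shows that $\bar x$ minimizes $\sum\bar\lambda_i\Lambda_i$ on $A_1$. The sum rule for convex subdifferentials [18, Theorem 23.8] then gives $\bar w_i\in\partial S(\bar x|B_i)$ and $\bar t_i\in\partial S(\bar x|E_i)$ satisfying (15) with $\beta=\bar\lambda$. Constraints (4) and (5) follow as in Step 2. Finally, if $\bar c\ne0$, varying $s$ gives $\bar y\in A_2^{**}=A_2$.

**Step 5: efficiency.** A dual feasible value $m$ with weight $\lambda^*$ and $m-\bar l\in K\setminus\{0\}$ would contradict Theorem 7 applied to $\omega^*$. □

**Special Cases.**

1. Case (a) contains [12, Theorem 11]. We read hypothesis (iii) there as independence of $\bar c_1,\dots,\bar c_k$, since the $2k$ vectors listed coincide in pairs at $\bar p=0$. We read hypothesis (iv) as it is used in equation (36) there, with $\sum\bar p_i^T\bar c_i$, and it then implies (P). Positivity of the $\bar d_i$ enters Lemma 11 only through the sign of $\beta$, which Step 1 does not use. So (17) and independence give $\bar p=0$, and $\bar\omega$ is regular. Independence also gives (a) and $\bar c\ne0$. In this case assumption (2.) is needed only in the pointwise form (i) of [12]. Hypothesis (v), that $\bar l_i>0$, is not needed.
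2. Condition (a) also holds if $\bar c=0$ and the $\bar c_i$ have rank $k-1$.
3. The cone condition in (c) holds if $K=\mathbb R^k_+$. It holds for every $K$ if the $\bar d_i$ are equal, as in nonfractional programs. Using the multiplier of the objectives as the dual weight is the familiar device of ordinary multiobjective duality.
4. Condition (P) is automatic if the $\bar c_i$ span $\mathbb R^{n_2}$. For Taylor approximations of order $N$, we have $\bar p_i^T\bar\Delta_i=D_y^{N+1}\varphi_i^{\bar l}[\bar p_i,\dots,\bar p_i]/N!$. So (P) is also automatic if $N$ is odd and these forms are all negative definite.
5. If $\bar p=0$, the proof does not need the relations $\zeta^T\bar c_i=0$. It then suffices that $\bar\omega$ have the stated efficiency property in the primal with $\lambda=\bar\lambda$ fixed.

For exact approximations, condition (P) and the proviso on $\bar y$ can both be removed. The vectors $\bar p_i$ need no longer vanish.

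**Theorem 13 (Strong Duality Theorem for Exact Approximations).** *Let the primal approximations be exact, and let $\bar\omega$ be a regular, weakly efficient solution of (EMNSP). Assume that $k\le n_2$, or that the $\bar c_i$ do not span $\mathbb R^{n_2}$. Then $\bar p_1=\dots=\bar p_k$, and there are $\bar w,\bar t$ such that*
$$(\bar x,\ \bar y+\bar p_1,\ \bar l,\ \bar w,\ \bar t,\ \bar\lambda,\ \bar q=0)$$
*is feasible for (EMNSD). If the hypotheses of Theorem 7 hold for $\bar\omega$ and every dual feasible point with weight $\bar\lambda$, then this point is efficient for (EMNSD) with $\lambda=\bar\lambda$ fixed.*

*Proof.* If the $\bar c_i$ span $\mathbb R^{n_2}$, then $k\le n_2$ and they are independent. So (P) and (a) hold, $\bar c\ne0$, and Theorem 12 applies. Otherwise let $\eta$ be a unit vector orthogonal to all $\bar c_i$.

Put $v_i=y+p_i$. Exactness gives
$$c_i=\nabla_y\varphi_i^l(x,v_i)-z_i-l_ir_i,\qquad\Delta_i=0,\qquad\nabla_x\psi_i=\nabla_x\varphi_i^l(x,v_i),$$
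$$h_i=\varphi_i^l(x,v_i)-v_i^T(z_i+l_ir_i)+S(x|B_i)+l_iS(x|E_i)+(y-v_i)^Tc_i.\tag{20}$$
The vector $c_i$, the number $d_i$ and the Hessian $\nabla_{pp}H_i^l$ depend on $(y,p_i)$ only through $v_i$. Hence $h_i$ is defined for every $y\in\mathbb R^{n_2}$, and $\partial h_i/\partial l_i$ does not depend on $y$. Since $\bar\omega$ is globally weakly efficient, Lemma 9 holds with no restriction on $y$.

For $\sigma\in\mathbb R$, replace $\bar y$ by $\bar y+\sigma\eta$ and each $\bar p_i$ by $\bar p_i-\sigma\eta$. This leaves $v_i$, $c_i$, $h_i$ and $y^T\bar c$ unchanged. The new point is therefore feasible, regular and weakly efficient, and we apply Lemma 11 to it.

Let $\sigma$ differ from all the numbers $\eta^T\bar p_i$, so that the vectors $\bar p_i-\sigma\eta$ are nonzero. Since $\beta\ne0$, relation (12) shows that $\zeta\ne0$, that all $\beta_i$ are positive, and that these vectors are positive multiples of $\zeta$. Thus the numbers $\eta^T\bar p_i-\sigma$ have a common sign for every such $\sigma$. This forces the numbers $\eta^T\bar p_i$ to be equal. Positive multiples of one vector which have the same nonzero inner product with $\eta$ coincide. Hence $\bar p_1=\dots=\bar p_k$.

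Fix such a $\sigma$, and put $p=\bar p_1-\sigma\eta$ and $v=\bar y+\bar p_1$. By (12), there is $\nu>0$ with
$$\beta=\nu\bar\lambda,\qquad\zeta=\nu p,\qquad p^T\bar c_i=0\quad(i=1,\dots,k).$$
So the last term of (20) vanishes. Now (14) and (20) give (4) at $(\bar x,v)$, and (15) gives (5).

It remains to prove that $v\in A_2$. If $\bar c\ne0$, then (13) gives $\delta=\nu$, and (16) gives $\nu v\in A_2$.

Let $\bar c=0$, and suppose that $v\notin A_2$. Choose $s\in-A_2^*$ with $v^Ts>0$. Keep $x,l,z,r$ fixed. Both $h_i$ and $\nabla_{c_i}h_i$ vanish at $(y,c_i)=(v,\bar c_i)$. So (20) gives, uniformly in $y$,
$$h_i=(y-v)^Tc_i+O(\|c_i-\bar c_i\|^2).$$
For small $\tau>0$ take
$$y=v-\frac{v^Ts}{\eta^Ts}\,\eta,\qquad c_i=\bar c_i+\tau s\qquad\text{if }\eta^Ts\ne0,$$
$$y=\tau^{-2}\eta,\qquad c_i=\bar c_i+\tau s+\tau^2(v^T\bar c_i)\eta\qquad\text{if }\eta^Ts=0 .$$
In both cases $\sum\bar\lambda_ic_i=\tau s$ and $y^Ts=0$, so (2) holds. In both cases also $h_i=-\tau v^Ts+O(\tau^2)<0$ for all $i$. This contradicts Lemma 9, so $v\in A_2$.

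Efficiency follows from Theorem 7 as before. □

**Theorem 14 (Converse Duality Theorem).** *Theorems 12 and 13 remain true with the two programs interchanged. For a dual point $(\bar u,\bar v,\bar m,\bar w,\bar t,\bar\lambda,\bar q)$, the hypotheses are read with*
$$\bar u,\ \bar m,\ \bar q_i,\ a_i,\ n_1,\ S_1,\ A_1,\ \bar F_i,\ \bar G_i\quad\text{in place of}\quad\bar y,\ \bar l,\ \bar p_i,\ c_i,\ n_2,\ S_2,\ A_2,\ F_i,\ G_i,$$
*with derivatives and increments in the first variable, and with*
$$\bar d_i=g_i(\bar u,\bar v)+\bar q_i^T\nabla_xg_i(\bar u,\bar v)+\bar G_i(\bar u,\bar v,\bar q_i)+S(\bar v|C_i)-(\bar u+\bar q_i)^T\bar t_i .$$
*In particular, let the dual approximations be exact and $k\le n_1$. Then every regular, weakly efficient solution of (EMNSD) has $\bar q_1=\dots=\bar q_k$, and $(\bar u+\bar q_1,\bar v,\bar m,\bar z,\bar r,\bar\lambda,\bar p=0)$ is feasible for (EMNSP) for some $\bar z,\bar r$.*

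*Proof.* Interchange the two variables, change the signs of $f_i,F_i,\bar F_i$, and put $l=-m$. Each program takes the form of the other, except that $l_iS(x|E_i)$ and $l_ir_i$ appear as $m_iS(v|C_i)$ and $m_it_i$, and conversely. The preceding proofs use these terms in two ways. Their coefficient must be nonnegative, which holds by assumption (4.). They also contribute to $-\partial h_i/\partial l_i$, which now equals the displayed $\bar d_i$. The vectors $c_i$ and $\Delta_i$ all change sign, which does not affect (P) or (a). The proofs therefore apply to the transformed pair. □

## 5. EXAMPLES

In these examples $K=\mathbb R^k_+$, $n_1=1$, $S_2=\mathbb R^{n_2}$, all compact sets are $\{0\}$, and $G_i=\bar F_i=\bar G_i=0$. Unless stated otherwise, $g_i=1$ and $A_1=\mathbb R$. We put $U_1(x)=x^2/4$, $U_2(x)=(x-1)^2/4$, and $U_i=0$ for $i\ge3$.

**Example 15 (the shift in Theorem 13 is needed).** Let $k=n_2=3$, $A_1=\mathbb R_+$, $A_2=\mathbb R^3_+$ and
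$$f_i=1+3x-\tfrac12\|y-ie_1\|^2,\qquad g_i=1+ix,\qquad F_i=-\tfrac12\|p\|^2 .$$
The point with $\bar x=0$, $\bar y=2e_1-e_2$, $\bar p_i=e_2$, $\bar\lambda=e/3$ and $\bar l=(\frac12,1,\frac12)$ is feasible and regular. The point $u=0$, $v=2e_1$, $m=\bar l$ is dual feasible for every weight. Theorem 7, with $\Phi^j(x,u;(a,\rho))=(x-u)^Ta$, therefore shows that $\bar\omega$ is efficient.

Here the vectors $\bar c_i=(i-2)e_1$ have rank one, $\bar p\ne0$, and $\bar y\notin A_2$. So both the hypotheses and the conclusion of [12, Theorem 11] fail, while Theorem 13 applies.

**Example 16 (the bound $k\le n_2$ is sharp).** Let $n_2$ be arbitrary, $k=n_2+1$ and $A_2=\mathbb R^{n_2}_+$. Put $\bar c_1=-e_1$, $\bar c_{j+1}=-e_j$ for $j=1,\dots,n_2$, and
$$f_i=U_i(x)+\bar c_i^Ty-\tfrac12\|y\|^2,\qquad F_i=-\tfrac12\|p\|^2 .$$
The approximations are exact, and
$$l_i=U_i(x)+\tfrac12\|c_i-\bar c_i\|^2+y^Tc_i .$$
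Take $\bar x=0$, $\bar y=0$, $\bar p=0$ and any weight $\bar\lambda$. This point is feasible and regular, and $\bar c\ne0$.

Suppose that a feasible point has $l_i<\bar l_i$ for all $i$. Then $y^Tc_i<0$ for $i\ne2$. By (2),
$$0<y^Tc_2\le y^T(c_2-c_1),\qquad\lambda_i|y^Tc_i|\le\lambda_2\,y^Tc_2\quad(i\neq2).$$
Near $\bar\omega$, the vectors $c_i$, $i\ne2$, are close to a basis. Hence $0<\|y\|\le M\|y\|\|c_2-c_1\|$ for a constant $M$. This is impossible near $\bar\omega$, since $\bar c_1=\bar c_2$. So $\bar\omega$ is locally weakly efficient.

However, (5) at $u=0$ requires $\lambda_2=0$. The conclusion of Theorem 12 thus fails for every weight.

If $n_2=1$, the inequalities above force $c_1c_2<0$. Then one of the values $l_i=U_i+\frac12+\frac12c_i^2+(1+y)c_i$ is at least $\frac12>\bar l_i$. So $\bar\omega$ is globally weakly efficient, and Theorem 13 does not extend to $k=2$, $n_2=1$.

**Example 17 (the role of second order accuracy).** Let $k=2\le n_2$, $A_2=\mathbb R^{n_2}$, $f_i=U_i(x)-\frac12\|y\|^2$ and $F_i=-\frac14\|p\|^2$. Then
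$$l_i=U_i(x)-\tfrac12\|y\|^2+\|y+c_i\|^2 .$$
At a feasible point some $y^Tc_i$ is nonnegative, so $l_1+l_2\ge U_1(x)+U_2(x)$. Hence $\bar x=\frac12$, $\bar y=0$, $\bar p=0$ is regular and properly efficient for every weight $\bar\lambda$. Only $\lambda^*=(\frac12,\frac12)$ satisfies (5) there. So accuracy cannot be omitted from (b), and the change of weight in (c) cannot be avoided.

**Example 18 ($\bar y\in A_2$ is not automatic when $\bar c=0$).** Let $k=2$, $n_2=1$, $A_2=\mathbb R_+$ and
$$f_1=-\tfrac12(y+1)^2,\qquad f_2=-\tfrac12(y+3)^2,\qquad F_i=-\tfrac12p^2 .$$
We have $l_i\ge f_i(y)$, and near $y=-2$ the function $f_1$ increases while $f_2$ decreases. So $\bar y=-2$, $\bar p=0$, $\bar\lambda=(\frac12,\frac12)$ is locally weakly efficient. It is regular and satisfies (P) and (a). Yet $\bar l_2=-\frac12$, while every dual value has $m_2\le-\frac92$.

**Example 19 ((P) cannot be omitted from Theorem 12).** Let $k=n_2=1$, $A_2=\mathbb R$, $f_1=\cos y$ and $F_1=p^2/4$. Every feasible point is regular and satisfies (a). Feasibility means $p=2\sin y$, and then $l=\cos y-\sin^2y$. The primal minimum is $-\frac54$, whereas all dual values lie in $[-1,1]$.
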